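# On the stochastic accelerated gradient method with averaged residuals: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zha, Zhang and Cheng stated a general error bound for an accelerated stochastic approximation (SA) algorithm driven by averaged residuals, and deduced a rate of $O(1/n)$ without strong convexity. We show that the general bound is false as stated, even up to a constant factor. We prove a corrected bound under the same hypotheses by completing one square. It coincides with the stated bound at the largest admissible stepsize. For least-square regression, the same computation and Hardy's inequality give the announced $O(1/n)$ estimate with its original constants. For logistic regression we obtain this rate with larger constants.

**Keywords:** accelerated stochastic approximation, least-square regression, logistic regression, potential function, Hardy's inequality

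**MSC 2020:** 62L20, 68Q25, 90C25

## 1 Introduction

SA goes back to Robbins and Monro [1], and gradient acceleration to Nesterov [2]. Lan [3] and Ghadimi and Lan [4] analyzed methods that combine the two. Bach and Moulines [5] obtained the rate $O(1/n)$ for regression problems without strong convexity. Zha, Zhang and Cheng [6] added the running average of the regression residuals to one update of the method in [4]. Their main theorem [6, Theorem 1] bounds the expected excess risk for a general class of stepsizes. Their $O(1/n)$ estimate [6, Corollary 1] is a special choice of these stepsizes.

Our aim is a simpler proof of these results. **The main theorem of [6] cannot be proved at full strength, because it is false** (Proposition 1). Its proof treats the averaged residual as uncorrelated with the current gradient, although both depend on the same past samples. We prove the following instead.

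- A corrected bound holds for all the stepsizes of [6] and for both losses (Theorem 1). The proof is a deterministic computation with no auxiliary lemma.
- The original bound holds at the largest admissible stepsize. It also holds for all stepsizes if the residuals are drawn afresh at each step (Corollary 1).
- The least-square $O(1/n)$ estimate holds at full strength, with the algorithm, hypotheses and constants unchanged (Theorem 2).

Section 2 treats least-square regression and Section 3 treats logistic regression. Section 4 compares the arguments with earlier work and credits the techniques used. Section 5 concludes.

## 2 The accelerated algorithm for least-square regression

We use the following assumptions from [6].

(a) The samples $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ are independent and identically distributed.

(b) $\mathbb E\|x_k\|^2\le M$.

(c) The function $f(\theta)=\frac12\mathbb E[\langle\theta,x_k\rangle^2-2y_k\langle\theta,x_k\rangle]$ has a minimizer $\theta^*$. The residuals $\xi_k=(y_k-\langle\theta^*,x_k\rangle)x_k$ satisfy $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$.

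Put $\bar\xi_k=\frac1k\sum_{i\le k}\xi_i$, so that $\mathbb E\|\bar\xi_k\|^2\le\sigma^2/k$. The Hessian $H=\mathbb E[x_kx_k^T]$ has its eigenvalues in $[0,M]$. Hence

$$0\le B(u,v):=f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\tfrac M2\|u-v\|^2.\tag{1}$$

The algorithm starts from a fixed point $\theta_0^{ag}=\theta_0$ and computes, for $k\ge1$,

$$\theta_k^{md}=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta_{k-1},\qquad g_k=\nabla f(\theta_k^{md}),\tag{2}$$

$$\theta_k=\theta_{k-1}-\lambda_kg_k,\tag{3}$$

$$\theta_k^{ag}=\theta_k^{md}-\beta_k(g_k+e_k).\tag{4}$$

Here $e_k=\bar\xi_k$ unless we say otherwise. Let $\Gamma_1=1$ and $\Gamma_k=(1-\alpha_k)\Gamma_{k-1}$. We take $\beta_k,\lambda_k>0$, $\alpha_1=1$, and $0<\alpha_k<1$ for $k\ge2$, so that $\Gamma_k>0$. The stepsizes are *admissible* if

$$\alpha_k\lambda_k\le\beta_k\le\frac1{2M}\qquad\text{and}\qquad\omega_k:=\frac{\alpha_k}{2\lambda_k\Gamma_k}\ \text{ is nonincreasing}.\tag{5}$$

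Theorem 1 of [6] asserts that, for admissible stepsizes,

$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]\le\frac{\Gamma_n}{2\lambda_1}\|\theta_0-\theta^*\|^2+\sigma^2\Gamma_n\sum_{k=1}^n\frac{M\beta_k^2}{k\Gamma_k}.\tag{6}$$

The correction is to replace $M\beta_k^2$ by $\beta_k/2$.

**Theorem 1.** *Let $f$ be any function that satisfies (1) and has a minimizer $\theta^*$, and assume (5). For arbitrary vectors $e_k$ and every $n\ge1$,*

$$f(\theta_n^{ag})-f(\theta^*)\le\frac{\Gamma_n}{2\lambda_1}\|\theta_0-\theta^*\|^2+\Gamma_n\sum_{k=1}^n\frac{\beta_k}{2\Gamma_k}\|e_k\|^2.\tag{7}$$

*In particular, for $e_k=\bar\xi_k$,*

$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]\le\frac{\Gamma_n}{2\lambda_1}\|\theta_0-\theta^*\|^2+\sigma^2\Gamma_n\sum_{k=1}^n\frac{\beta_k}{2k\Gamma_k}.\tag{8}$$

**Proof.** Translate so that $\theta^*=0$ and $f(0)=0$. Put $s_k=g_k+e_k$ and

$$V_0=\omega_1\|\theta_0\|^2,\qquad V_k=f(\theta_k^{ag})/\Gamma_k+\omega_{k+1}\|\theta_k\|^2.$$

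By (2), we have $f(\theta_k^{md})=(1-\alpha_k)f(\theta_{k-1}^{ag})+\alpha_k\langle g_k,\theta_{k-1}\rangle-R_k$, where

$$R_k=(1-\alpha_k)B(\theta_{k-1}^{ag},\theta_k^{md})+\alpha_kB(0,\theta_k^{md})\ge0.$$

So (1) and (4) give

$$f(\theta_k^{ag})-(1-\alpha_k)f(\theta_{k-1}^{ag})\le\alpha_k\langle g_k,\theta_{k-1}\rangle-\beta_k\langle g_k,s_k\rangle+\tfrac{M\beta_k^2}2\|s_k\|^2-R_k.\tag{9}$$

By (3), $\Gamma_k\omega_k(\|\theta_k\|^2-\|\theta_{k-1}\|^2)=-\alpha_k\langle g_k,\theta_{k-1}\rangle+\frac{\alpha_k\lambda_k}2\|g_k\|^2$. Adding this to (9) and using $\omega_{k+1}\le\omega_k$, we get

$$\Gamma_k(V_k-V_{k-1})\le\tfrac{\alpha_k\lambda_k}2\|g_k\|^2-\beta_k\langle g_k,s_k\rangle+\tfrac{M\beta_k^2}2\|s_k\|^2-R_k.\tag{10}$$

Both $\alpha_k\lambda_k$ and $M\beta_k^2$ are at most $\beta_k$. The right side is therefore at most

$$\tfrac{\beta_k}2\|s_k-g_k\|^2=\tfrac{\beta_k}2\|e_k\|^2.$$

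Divide by $\Gamma_k$ and sum to obtain (7). Taking expectations gives (8). □

**Corollary 1.** *Assume (a)–(c) and (5). The original bound (6) holds in each of the following cases.*

(i) *$\beta_k=1/(2M)$ for all $k$.*

(ii) *The vectors $\bar\xi_k$ in the algorithm are replaced by $e_k$ with $\mathbb E\langle g_k,e_k\rangle=0$ and $\mathbb E\|e_k\|^2\le\sigma^2/k$. An example is the mean of $k$ fresh residuals.*

**Proof.** In case (i), (6) and (8) are identical. In case (ii), the right side of (10) has expectation at most

$$\tfrac12(\alpha_k\lambda_k-2\beta_k+M\beta_k^2)\,\mathbb E\|g_k\|^2+\tfrac12M\beta_k^2\,\mathbb E\|e_k\|^2\le\frac{M\beta_k^2\sigma^2}{2k}.$$

Sum as before. □

In general the correction cannot be avoided.

**Proposition 1.** *For every $n\ge1$ there are data satisfying (a)–(c) and admissible stepsizes such that*

$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]>\frac1{320n},$$

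*while the right sides of (6) and (8) equal $1/(16n^2)$ and $1/(8n)$, respectively. Thus (6) fails for $n\ge20$, no constant multiple of it is valid, and (8) is attained within a factor of 40.*

**Proof.** Let $d=1$ and $x_k=1$, and let the $y_k$ be independent uniform signs. Then $f(\theta)=\theta^2/2$, $\theta^*=0$, $\xi_k=y_k$ and $M=\sigma=1$. The input space is a point, so the compactness assumption of [6] also holds. Take

$$\theta_0=0,\qquad\alpha_k=1/k,\qquad\beta_k=\lambda_k=\varepsilon:=1/(4n).$$

Then $\Gamma_k=1/k$ and (5) holds. The right sides of (6) and (8) are $\varepsilon^2$ and $\varepsilon/2$.

The difference $\delta_k=\theta_k-\theta_k^{ag}$ satisfies $\delta_k=(1-\frac1k)\delta_{k-1}+\varepsilon\bar\xi_k$. Hence

$$\delta_k=\frac\varepsilon k\sum_{i=1}^k(k+1-i)y_i,\qquad\frac{k\varepsilon^2}3\le\mathbb E\delta_k^2\le k\varepsilon^2.\tag{11}$$

Also $\theta_k=(1-\varepsilon)\theta_{k-1}+\varepsilon(1-\frac1k)\delta_{k-1}$, which gives $\|\theta_n\|_{L^2}\le\varepsilon\sum_{k<n}\|\delta_k\|_{L^2}\le\varepsilon\sqrt n/4$. By the triangle inequality,

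$$\mathbb Ef(\theta_n^{ag})=\tfrac12\|\theta_n-\delta_n\|_{L^2}^2\ge\tfrac12\Big(\tfrac1{\sqrt3}-\tfrac14\Big)^2n\varepsilon^2>\frac{n\varepsilon^2}{20}=\frac1{320n}.\qquad\square$$

We turn to the stepsizes of [6, Corollary 1]:

$$\alpha_k=\frac1{k+1}\quad(k\ge2),\qquad\beta_k=\frac1{M(k+1)},\qquad\lambda_k=\frac1{2M}.\tag{12}$$

That corollary takes $\alpha_1=\frac12$, but the iterates do not depend on $\alpha_1$ because $\theta_0^{ag}=\theta_0$. With $\alpha_1=1$ these stepsizes are admissible, and (8) gives $O(\log n/n)$. We remove the logarithm with a finite form of Hardy's inequality [7].

**Lemma 1.** *For real numbers $c_1,\dots,c_n$ and $\bar c_k=\frac1k\sum_{i\le k}c_i$,*

$$\sum_{k=1}^n\bar c_k^{\,2}\le\frac{4n}{n+1}\sum_{i=1}^nc_i^2.$$

**Proof.** Put $t_i=\sqrt{i-1/2}$. The midpoint rule underestimates the integral of a convex function, so

$$\sum_{i\le k}t_i^{-1}\le2\sqrt k,\qquad\sum_{k=i}^nk^{-3/2}\le2(t_i^{-1}-t_{n+1}^{-1}).$$

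By the Cauchy–Schwarz inequality,

$$\sum_{k\le n}\bar c_k^{\,2}\le\sum_{k\le n}2k^{-3/2}\sum_{i\le k}t_ic_i^2\le4\sum_{i\le n}\Big(1-\frac{t_i}{t_{n+1}}\Big)c_i^2.$$

Finally, $t_i/t_{n+1}\ge(2n+1)^{-1/2}\ge1/(n+1)$. □

**Theorem 2.** *Assume (a)–(c) and use the stepsizes (12). For every $n\ge1$,*

$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]\le\frac{M\|\theta_0-\theta^*\|^2}{n+1}+\frac{n\sigma^2}{M(n+1)^2}\le\frac{M^2\|\theta_0-\theta^*\|^2+\sigma^2}{M(n+1)}.$$

**Proof.** Keep the normalization and notation from the proof of Theorem 1. Replacing $(f,\xi_k,\beta_k,\lambda_k)$ by $(f/M,\xi_k/M,M\beta_k,M\lambda_k)$ leaves the iterates unchanged, so we may take $M=1$.

In an orthonormal eigenbasis of $H$ the recursion decouples, and $f$, $\|\theta_0\|^2$ and $\mathbb E\|\xi_1\|^2$ are sums over the coordinates. It thus suffices to treat $f(\theta)=h\theta^2/2$ on $\mathbb R$, with $0\le h\le1$ and $\mathbb E\xi_i^2=\sigma^2$.

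By linearity, $\theta_n^{ag}=c_0\theta_0+\sum_{i=1}^nc_i\xi_i$ with deterministic coefficients. Therefore

$$\mathbb Ef(\theta_n^{ag})=f(c_0\theta_0)+\tfrac h2C\sigma^2,\qquad C=\sum_{i=1}^nc_i^2.\tag{13}$$

We bound each term by a deterministic run of the algorithm. Note that $\Gamma_k=2/(k+1)$ and $2V_k=(k+1)f(\theta_k^{ag})+\theta_k^2$ for $k\ge1$.

*The first term.* Run the algorithm with all $e_k=0$. Then $V_k$ is nonincreasing and $\theta_1=\theta_1^{ag}=(1-h/2)\theta_0$. Hence

$$(n+1)f(c_0\theta_0)\le2V_1=(1+h)(1-h/2)^2\theta_0^2\le\theta_0^2.$$

*The second term.* Run it with $\theta_0=0$ and $e_k=\bar c_k$, so that $\theta_n^{ag}=C$. We claim that $2(V_k-V_{k-1})\le e_k^2/4$.

For $k=1$ we have $V_0=\theta_1=0$ and $2V_1=he_1^2/4$. For $k\ge2$, multiply (10) by $k+1$, use $e_k=s_k-g_k$, and maximize over $s_k$:

$$2(V_k-V_{k-1})-\frac{e_k^2}4\le-\frac{g_ks_k}2-\frac{k-1}{4(k+1)}s_k^2-(k+1)R_k\le\frac{k+1}{4(k-1)}g_k^2-(k+1)R_k.$$

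Since $g_k=h\theta_k^{md}$ and $h\le1$,

$$(k+1)R_k=\tfrac h2\big[k(\theta_{k-1}^{ag}-\theta_k^{md})^2+(\theta_k^{md})^2\big]\ge\tfrac12g_k^2.$$

This proves the claim for $k\ge3$. For $k=2$, the equality $\theta_1=0$ gives $\theta_1^{ag}=\frac32\theta_2^{md}$, so $3R_2\ge\frac34g_2^2$, as required.

Summing the claim and applying Lemma 1, we obtain

$$(n+1)\tfrac h2C^2\le2V_n\le\tfrac14\sum_{k\le n}\bar c_k^{\,2}\le\frac n{n+1}C.$$

Thus $\frac h2C\le n/(n+1)^2$. Substitute both bounds into (13). □

The last bound in Theorem 2 is exactly that of [6, Corollary 1]. Theorem 2 also implies (6) for the stepsizes (12), since the right side of (6) is then $\frac{2M}{n+1}\|\theta_0-\theta^*\|^2+\frac{n\sigma^2}{M(n+1)^2}$.

## 3 The accelerated algorithm for logistic regression

The assumptions are again taken from [6].

(B1) The samples $(x_k,y_k)\in\mathbb R^d\times\{-1,1\}$ are independent and identically distributed, with $\mathbb E\|x_k\|^2\le M$.

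(B2) The function $l(\theta)=\mathbb E\log(1+e^{-y_k\langle x_k,\theta\rangle})$ has a minimizer $\theta^*$. The residuals $\xi_k=(y_k-\langle\theta^*,x_k\rangle)x_k$ satisfy $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$.

The algorithm is (2)–(4) with $l$ in place of $f$. Since $0\preceq\nabla^2l\preceq\frac14\mathbb E[x_kx_k^T]$, the function $l$ satisfies (1). So Theorem 1 and Corollary 1 hold for $l$ with the same proofs. They replace [6, Theorem 2], which asserts (6) for $l$ and is also false (see Section 4.1). The rate $O(1/n)$ survives.

**Theorem 3.** *Assume (B1)–(B2) and use the stepsizes (12). For every $n\ge1$,*

$$\mathbb E[l(\theta_n^{ag})-l(\theta^*)]\le\frac{3M^2\|\theta_0-\theta^*\|^2+14\sigma^2}{M(n+1)}.$$

**Proof.** Normalize as before to $M=1$, $\theta^*=0$ and $l(0)=0$. Put $e_0=0$ and

$$W_k=(k+1)l(\theta_k^{ag})+\|\theta_k-e_k\|^2,\qquad w_k=\mathbb EW_k.$$

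By (1), $w_0\le\frac32\|\theta_0\|^2$. Inequality (9) holds for any $\alpha_k\in[0,1]$, so we may use it with $\alpha_1=\frac12$. Multiply it by $k+1$, drop $R_k$, and add

$$\|\theta_k-e_k\|^2=\|\theta_{k-1}-e_k\|^2-\langle g_k,\theta_{k-1}-e_k\rangle+\tfrac14\|g_k\|^2.$$

This gives

$$W_k-k\,l(\theta_{k-1}^{ag})-\|\theta_{k-1}-e_k\|^2\le-\tfrac34\|g_k\|^2+\frac{\|g_k+e_k\|^2}{2(k+1)}\le\frac{\|e_k\|^2}{k+1}.$$

Now $\theta_{k-1}-e_k=(\theta_{k-1}-e_{k-1})+e_{k-1}/k-\xi_k/k$, and $\xi_k$ is centered and independent of the past. Taking expectations and using the Cauchy–Schwarz inequality, we get

$$w_k\le(\sqrt{w_{k-1}}+a_k)^2+b_k,\qquad a_k=\frac{\|e_{k-1}\|_{L^2}}k,\quad b_k=\frac{\sigma^2}{k^2}+\frac{\sigma^2}{k(k+1)}.$$

Since $(p+a)^2+b\le(\sqrt{p^2+b}+a)^2$ for $p,a,b\ge0$, induction yields

$$\sqrt{w_n}\le\Big(w_0+\sum_{k\le n}b_k\Big)^{1/2}+\sum_{k\le n}a_k.$$

Here $\sum b_k\le3\sigma^2$ and $a_1=0$. For $k\ge2$ we have $a_k\le\frac{\sigma}{k\sqrt{k-1}}\le2\sigma\big(\frac1{\sqrt{k-1}}-\frac1{\sqrt k}\big)$, so $\sum a_k\le2\sigma$. Hence

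$$w_n\le2(w_0+3\sigma^2)+8\sigma^2\le3\|\theta_0\|^2+14\sigma^2.\qquad\square$$

## 4 Comparisons with related work

### 4.1 Comparison with the work of Zha, Zhang and Cheng

The proof in [6] expands $\|g_k+\bar\xi_k\|^2$ and unrolls a recursion with a summation lemma. It then treats four sums separately, and it repeats the argument for the logistic loss. The error occurs when expectations are taken in its inequality (8), where the terms $(2M\beta_k^2-\beta_k)\mathbb E\langle g_k,\bar\xi_k\rangle$ are dropped. These terms can be positive, since already

$$\mathbb E\langle g_2,\bar\xi_2\rangle=-\tfrac12(1-\alpha_2)\beta_1\,\mathbb E\langle H\xi_1,\xi_1\rangle.$$

Our proof of Theorem 1 keeps $g_k+e_k$ together. The cross term is absorbed in a square, a single telescoping sum remains, and both losses are covered at once. Theorems 2 and 3 need further arguments because the rates can no longer be read off from (6).

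We have taken $g_k$ to be the exact gradient, as the proofs in [6] do. Some passages of [6] describe it as a single-sample gradient. The bound (6) fails under either reading and for either loss.

To see this, keep the data of Proposition 1, for which $l(\theta)=\log(2\cosh(\theta/2))$ and (B1)–(B2) hold. Use the same stepsizes, but fix $n$ and let $\varepsilon\to0$. Formula (11) does not depend on $g_k$. All iterates are $O(\varepsilon)$, so

$$\theta_n=c\,\varepsilon\sum_{i\le n}y_i+O(\varepsilon^2).$$

Here $c=0$ for exact gradients, $c=1$ for sampled least-square gradients, and $c=\frac12$ for sampled logistic gradients. Consequently

$$\lim_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb E(\theta_n^{ag})^2=\sum_{j=1}^n\Big(c-\frac jn\Big)^2\ge\frac{n^2-1}{12n}.$$

Both excess risks are at least $\theta^2/8-O(\theta^4)$, while the right side of (6) is $\varepsilon^2$. The limiting ratio of the two sides is thus at least $(n^2-1)/(96n)$, which is unbounded.

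### 4.2 Comparison with other convergence analyses

For $e_k=0$, the bound (7) is due to Ghadimi and Lan [4, Theorem 1(b)], and (9) follows their use of convexity and smoothness. The potential $V_k$ is of the standard form surveyed by Bansal and Gupta [8]. Absorbing a gradient error in a square is familiar from descent lemmas for biased gradients, such as that of Ajalloeian and Stich [9]. It works here despite the momentum because the error enters (4) but not (3).

The reduction to eigendirections and the splitting (13) are standard; see Flammarion and Bach [10], who assume uncorrelated errors. Our errors are correlated, and Hardy's inequality handles this. The weighted Cauchy–Schwarz proof of Lemma 1 is classical. In Theorem 3, the shifted iterate is in the spirit of the virtual sequences used by Stich and Karimireddy [11]. The square-root recursion resembles the one used by Schmidt, Le Roux and Bach [12].

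Finally, (2)–(4) uses the exact gradient and, through $\xi_k$, the unknown minimizer $\theta^*$. Our theorems therefore concern an idealized recursion. They do not weaken the assumptions of Bach and Moulines [5], whose algorithms use only the samples.

## 5 Conclusion

The general bound of [6] is false. It becomes true when $M\beta_k^2$ is replaced by $\beta_k/2$, and it then follows by completing one square. The least-square $O(1/n)$ estimate of [6] is correct as stated. The logistic rate is also $O(1/n)$, but we have not determined whether the smaller constants in [6, Corollary 2] are valid.
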